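\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\dist}{\mathrm{dist}}

\title{\textbf{Is Partially Observable Reinforcement Learning\\ Still Scary with a Generic Sensor?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard hard instances of partially observable Markov decision processes (POMDPs) rest on a coincidence: two mixtures of latent states emit exactly the same observations. A small random perturbation of the emission matrix, or \emph{sensor}, destroys the coincidence. This suggests that the statistical hardness of POMDPs is a degeneracy which disappears under smoothed analysis. That is indeed so when there are at least as many observations as states.

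We prove that it is false for overcomplete POMDPs with a time-invariant sensor. Fix any number of observations and any $k$. For almost every sensor with sufficiently many states, we construct a distribution over time-varying dynamics with $A$ actions whose learning requires $\Omega(A^k)$ episodes under \emph{every} sensor within distance $1/A$. The learner may know the perturbed sensor, and the other parameters do not depend on $A$. For binary observations and horizon $H$, the bound is $A^{\Omega(\sqrt H)}$ for large $A$. It follows that the smoothed sample complexity is $n^{\Omega(\sqrt{\log n/\log\log n})}$ in the problem size $n$, whatever the law of the perturbation. The hard dynamics compute polynomials in the unknown perturbation and use them to cancel its effect to any prescribed order.
\end{abstract}

\section{Introduction}

Learning a near-optimal policy of a POMDP takes $A^{\Omega(H)}$ episodes in the worst case \citep{krish}. \citet{liu} traced this hardness to mixtures of latent states that the observations cannot tell apart. They showed that polynomially many episodes suffice under the \emph{weakly revealing} condition, which excludes such mixtures quantitatively.

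How restrictive is a condition of this kind? In the undercomplete setting, where the number of states $S$ is at most the number of observations $O$, it is mild. Almost every sensor has full column rank, and then every nearby sensor makes all dynamics easy to learn.

In the overcomplete setting, every sensor confuses some mixtures. An adversary who knows the sensor exactly can hide a combination lock in them. Such exact tuning is implausible, however. If the sensor is perturbed after the dynamics are fixed, the chosen mixtures become distinguishable. Smoothed analysis \citep{st} is designed for this situation, and it has been successful for overcomplete hidden Markov models \citep{bhaskara}. We therefore ask:
\begin{center}
\textbf{Does perturbing the sensor make overcomplete POMDPs sample-efficiently learnable?}
\end{center}

The answer is no. We construct \emph{stable locks}: distributions over dynamics that are hard for all sensors in a ball simultaneously. They exist for every observation alphabet, around almost every sufficiently overcomplete sensor, and with an arbitrarily large polynomial exponent (Theorem~\ref{thm:general}). For binary observations we give explicit parameters (Theorem~\ref{thm:binary}).

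Since the whole ball is hard, the law of the perturbation is irrelevant. The learner could even choose the perturbation itself. Hence no structural condition that guarantees polynomial sample complexity can be obtained, for all dynamics and with polynomial parameters, by perturbing a fixed sensor. Reaching states is not the obstacle either, since all our transition probabilities are within a factor of two of uniform.

The result has two limitations. The transitions depend on the step, as in \citet{liu}, while the perturbed sensor is the same at all steps. Also, when all parameters are counted together, the lower bound is superpolynomial but not exponential.

\subsection{Overview of techniques}

\begin{itemize}
\item \textbf{Hidden wires.} We build a signed network that carries a correlation from the first step to the last. After a perturbation of size $\sigma$, its correlation on every other long interval is $\cO(\sigma^r)$, where $r$ is arbitrary. Secret actions then act as switches along this wire.

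\item \textbf{Dynamics that measure the sensor.} A path through state $x$ is multiplied by the emission vector of $x$. The network can therefore read the perturbation of a state at one step and cancel its effect at another. The difficulty is that emissions at different steps do not commute. An iterated commutator turns a coordinate of an emission vector into a scalar factor. A finite system of registers then stores monomials in the perturbation, including the perturbation of the registers themselves.

\item \textbf{Masking.} Correlations on short intervals remain visible. We hide the secret in them with small random parameters, drawn independently for each action.
\end{itemize}

\subsection{Related works}

\paragraph{Hardness of learning POMDPs.}
Lower bounds are known for general POMDPs \citep{krish,jin}, latent MDPs \citep{kwon} and revealing POMDPs \citep{liu,chenlb}. These constructions choose the sensor together with the dynamics. To our knowledge, no earlier superpolynomial sample lower bound for policy learning has been shown to survive an inverse-polynomial perturbation of the sensor. Computational hardness of approximate planning is a different matter: it survives because values are Lipschitz in the model. Sample complexity has no such continuity, since polynomially many episodes can detect an inverse-polynomial signal.

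\paragraph{Positive results.}
\citet{jin} and \citet{liu} treat revealing POMDPs. \citet{zhan} and \citet{chenb} extend these results to predictive state representations. \citet{golowich} give quasipolynomial-time planning under one-step observability, and ask for natural assumptions in the overcomplete setting.

\paragraph{Generic hidden Markov models.}
Generic overcomplete models are identifiable from short windows \citep{allman,huang}. \citet{bhaskara} recover smoothed overcomplete models with sparse, well-conditioned transitions. The closest negative result is due to \citet{sharan}. They show that \emph{parameter recovery} can need superpolynomially many samples over small alphabets, even with random emissions. That does not yield a bound for control, which does not require recovering the parameters.

\paragraph{Borrowed ideas.}
Embedding signed matrices into stochastic ones goes back to \citet{tura}. Cancelling a static unknown error order by order is the principle behind composite pulses in quantum control \citep{brown}. Our binary wire uses the classical annihilating filter of a geometric sequence. The last step of the lower bound is the usual combination-lock argument.

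\section{Preliminaries}

A POMDP has states $[S]$, actions $[A]$, observations $[O]$ and horizon $H$. At step $t$ the agent observes $o_t\sim p_{s_t}$ and takes an action $a_t$. The next state is drawn from $\T_{t,a_t}(\cdot\mid s_t)$. We call $p=(p_x)_{x\in[S]}$ the \emph{sensor} and $\T$ the \emph{dynamics}. In all our instances, $s_1$ is uniform and the only reward is $\mathbf 1\{o_H=1\}$.

\paragraph{Learning objective.}
Policies may be randomized and history-dependent. A policy $\pi$ is $\varepsilon$-optimal if its value satisfies $V^\pi\ge V^\star-\varepsilon$. A learner chooses policies adaptively for a number of episodes and then outputs a policy.

\paragraph{Notation.}
We write $\|\cdot\|$ for the entrywise $\ell_1$-norm of a vector or tensor, and $\dist(p,p')=\max_x\|p_x-p'_x\|$. An interval $I=[i,j]$ of steps has length $|I|=j-i+1$. It \emph{contains edge $t$} if $i\le t<j$. Besides the standard basis $(e_i)$ of $\R^O$, we use the basis
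\[
b_i=(e_i-e_O)/2\quad(i<O),\qquad b_O=e_O .
\]
The first $O-1$ of these vectors span the sum-zero subspace. Let $\cW^d_\ell$ be the set of \emph{words} $b_{i_1}\otimes\dots\otimes b_{i_\ell}$ with at most $d$ factors equal to $b_O$. The letter $C$ denotes absolute constants.

\section{Stable Locks}

\subsection{Why the usual lock is fragile}

A combination lock keeps the state distribution at one mixture while the agent plays correctly, and switches to another mixture after a mistake. The difference $z$ of the mixtures satisfies $\sum_xz_xp^0_x=0$ for the nominal sensor $p^0$. After a random perturbation of size $\sigma$, this vector typically has norm of order $\sigma$. The learner can then test each action at each step with about $\sigma^{-2}$ episodes, and open the lock one step at a time.

\subsection{Hardness on a ball of sensors}

\begin{definition}[stable lock]
A distribution $\mathcal D$ over dynamics is a \emph{$(\sigma,E,\varepsilon)$-stable lock at $p^0$} if the following holds for every sensor $p$ with $\dist(p,p^0)\le\sigma$. When $\T\sim\mathcal D$, any learner that knows $p$ and $\mathcal D$ and uses at most $E$ episodes outputs an $\varepsilon$-optimal policy with probability at most $1/3$.
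\end{definition}

The order of quantifiers is essential: $\mathcal D$ does not depend on $p$.

A \emph{group} is a set $G$ of $O$ states whose vectors $p^0_x$ form a basis of $\R^O$. For $v\in\R^O$, let $c^G(v)\in\R^G$ be the coefficients of $v$ in this basis. Our only assumption is that $p^0$ has enough disjoint groups. Almost every sensor has $\lfloor S/O\rfloor$ of them.

\section{Main Results}

\subsection{Arbitrary observation alphabets}

\begin{theorem}\label{thm:general}
For all $O\ge2$ and $k\ge1$ there are integers $g$ and $H$ with the following property. For every sensor $p^0$ with at least $g$ disjoint groups, there are $\varepsilon>0$ and $A_0$ such that, for all $A\ge A_0$, there is a
\[
\big(1/A,\ A^k/4,\ \varepsilon\big)\text{-stable lock at }p^0
\]
with horizon $H$. All its transition probabilities lie in $[\frac1{2S},\frac3{2S}]$.
\end{theorem}

For comparison, suppose that $p^0$ has rank $S$. Then a whole neighborhood of $p^0$ is weakly revealing, and the regret bound of \citet{liu} shows that $\tilde{\cO}(A^3)$ episodes suffice when the other parameters are fixed. So the exponent is at most $3$ around a generic undercomplete sensor, and it is unbounded around generic overcomplete sensors.

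\subsection{Binary observations}

\begin{theorem}\label{thm:binary}
Let $O=2$. Suppose that $p^0$ has at least $Ck^6$ disjoint pairs of states $x,y$ with $|p^0_x(1)-p^0_y(1)|\ge\alpha$. Then the conclusion of Theorem~\ref{thm:general} holds with
\[
H=(k+1)(2k+3)+1,\qquad A_0=1/\varepsilon=(S/\alpha)^{Ck^2}.
\]
\end{theorem}

A \emph{$\sigma$-smoothing} is any randomized rule that replaces a sensor by one within distance $\sigma$, independently of the dynamics.

\begin{corollary}[smoothed sample complexity]\label{cor}
For every large $n$ there are parameters $S,A,H,1/\varepsilon\le n$ and $O=2$ with the following property. For every $(1/n)$-smoothing, a learner that finds an $\varepsilon$-optimal policy with probability at least $1/2$ on the smoothed version of every POMDP must use
\[
n^{\Omega\left(\sqrt{\log n/\log\log n}\right)}
\]
episodes.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:binary} take $S=\Theta(k^6)$, with $p_x^0(1)=1/4$ on half of the states and $3/4$ on the others. Let $A=n$, and let $k$ be the largest integer with $(2S)^{Ck^2}\le n$. Then $k=\Theta(\sqrt{\log n/\log\log n})$.

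Consider a learner that uses at most $n^k/4$ episodes. Its success probability over $\T\sim\mathcal D$ is at most $1/3$ for each outcome of the smoothing. By Fubini's theorem, some fixed $\T$ has success probability at most $1/3$ over the smoothing.
\end{proof}

\section{Proof Overview}

\subsection{Signed networks}

A \emph{network} is a sequence $K=(K_t)_{t<H}$ of real $S\times S$ matrices. Its \emph{correlation} on $I=[i,j]$ is the tensor
\[
\Phi_I(K;p)=\sum_{x_i,\dots,x_j}\ \prod_{t=i}^{j-1}K_t(x_t,x_{t+1})\ \ p_{x_i}\otimes\dots\otimes p_{x_j}.
\]
For $|I|\ge2$, the correlations of networks on disjoint sets of states add.

Suppose that $\T_t(y\mid x)=1/S+\delta K_t(x,y)$ is stochastic. Expand the product of the transitions, and cut $[H]$ at each edge where the term $1/S$ is chosen. This shows that the law of $(o_1,\dots,o_H)$ is
\begin{equation}\label{eq:law}
f=\sum_{(I_1,\dots,I_u)}\Psi_{I_1}\otimes\dots\otimes\Psi_{I_u},\qquad
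\Psi_I=\frac{\delta^{|I|-1}}{S}\,\Phi_I(K;p),
\end{equation}
where the sum is over partitions of $[H]$ into consecutive intervals.

\subsection{Step 1: construct hidden wires}

\begin{definition}[hidden wire]
A network $K$ is a \emph{hidden wire} at $p^0$ with order $r$, memory $L$, type $d$ and constant $\Gamma_0$ if, for all sensors $p$:
\begin{itemize}
\item[(W1)] $\|\Phi_I(K;p)\|\le\Gamma_0\,\dist(p,p^0)^r$ whenever $|I|>L$ and $I\ne[1,H]$;
\item[(W2)] $\Phi_{[1,H]}(K;p^0)=Y\otimes b_1$ for a tensor $Y$ with $\|Y\|=1$;
\item[(W3)] $\Phi_I(K;p)\in\operatorname{span}\cW^d_{|I|}$ whenever $2\le|I|\le L$.
\end{itemize}
\end{definition}

Condition (W3) is vacuous for $d=L$. It only serves to reduce the number of states in the binary case.

\begin{proposition}\label{prop:binary}
Let $O=2$, $r\ge1$ and $H\ge2r+3$. On any $2r+3$ disjoint pairs of states with separation at least $\alpha$, there is a hidden wire of order $r$, memory $2r+1$ and type $3$. Its entries are $\cO(\alpha^{-2})$, and $\Gamma_0\le(S/\alpha)^{CH}$.
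\end{proposition}

\begin{proposition}\label{prop:general}
For all $O,r\ge2$ there are integers $g_0,L,N$ with the following property. On any $g_0$ disjoint groups, and for every $H>L$ with $H\equiv2\pmod N$, there is a hidden wire of order $r$, memory $L$ and type $L$, with some finite constant $\Gamma_0$.
\end{proposition}

These are proved in Appendices~\ref{app:binary} and~\ref{app:general}. In both, the memory does not depend on $H$.

\subsection{Step 2: turn a wire into a lock}

We place $k$ gates on the wire, $L$ steps apart. Each gate cuts the wire unless a secret action is played. A short interval contains at most one gate, and its dependence on the secret is masked. A long interval other than $[1,H]$ is almost invisible by (W1). The correlation on $[1,H]$ is present only if all gates are open, and an agent needs it to earn the optimal reward. Appendix~\ref{app:lock} proves the following.

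\begin{proposition}\label{prop:lock}
Let $K$ be a hidden wire at $p^0$ of order $k+1$, memory $L$, type $d$ and constant $\Gamma_0$, with $H>(k+1)L$. Suppose that there are $6HL|\cW_L^d|+1$ disjoint groups that $K$ does not use. Let $B\ge1$ bound the entries of $K$, and also the entries of $c^G(v)$ for these groups and $\|v\|\le1$. Put
\[
\Gamma=\max\{\Gamma_0,(2BSO)^H\}.
\]
Then for all $A\ge\Gamma^C$ there is a $(1/A,A^k/4,\Gamma^{-C})$-stable lock at $p^0$, with transition probabilities in $[\frac1{2S},\frac3{2S}]$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:binary}]
Take $r=k+1$. For Theorem~\ref{thm:general}, combine Propositions~\ref{prop:general} and~\ref{prop:lock}, using the least admissible $H>(k+1)L$. The horizon and the number of groups depend only on $O$ and $k$.

For Theorem~\ref{thm:binary}, use Proposition~\ref{prop:binary} instead. Here $L=2k+3$ and $|\cW_L^3|\le(L+1)^3$, so $\cO(k^6)$ pairs suffice. Moreover $B=\cO(\alpha^{-2})$, which gives $\Gamma\le(S/\alpha)^{\cO(k^2)}$.
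\end{proof}

\section{Conclusion}

The hardness of overcomplete POMDPs does not require an exact match between the sensor and the dynamics. It persists on inverse-polynomial neighborhoods of generic sensors, even when every policy visits every state.

Our construction uses the same sensor at every step and lets the transitions vary. It says nothing about perturbations that are redrawn at each step, or about time-homogeneous transitions. We also leave open the true growth rate in Corollary~\ref{cor}, and in particular whether there is a quasipolynomial upper bound for a fixed smoothed sensor.

\begin{thebibliography}{99}
\bibitem[Allman et~al.(2009)]{allman} E.~Allman, C.~Matias and J.~Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 2009.
\bibitem[Bhaskara et~al.(2019)]{bhaskara} A.~Bhaskara, A.~Chen, A.~Perreault and A.~Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. \emph{FOCS}, 2019.
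\bibitem[Brown et~al.(2004)]{brown} K.~Brown, A.~Harrow and I.~Chuang. Arbitrarily accurate composite pulse sequences. \emph{Physical Review A}, 2004.
\bibitem[Chen et~al.(2023a)]{chenb} F.~Chen, Y.~Bai and S.~Mei. Partially observable RL with B-stability: unified structural condition and sharp sample-efficient algorithms. \emph{ICLR}, 2023.
\bibitem[Chen et~al.(2023b)]{chenlb} F.~Chen, H.~Wang, C.~Xiong, S.~Mei and Y.~Bai. Lower bounds for learning in revealing POMDPs. \emph{ICML}, 2023.
\bibitem[Golowich et~al.(2022)]{golowich} N.~Golowich, A.~Moitra and D.~Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
\bibitem[Huang et~al.(2016)]{huang} Q.~Huang, R.~Ge, S.~Kakade and M.~Dahleh. Minimal realization problems for hidden Markov models. \emph{IEEE Transactions on Signal Processing}, 2016.
\bibitem[Jin et~al.(2020)]{jin} C.~Jin, S.~Kakade, A.~Krishnamurthy and Q.~Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. \emph{NeurIPS}, 2020.
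\bibitem[Krishnamurthy et~al.(2016)]{krish} A.~Krishnamurthy, A.~Agarwal and J.~Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.
\bibitem[Kwon et~al.(2021)]{kwon} J.~Kwon, Y.~Efroni, C.~Caramanis and S.~Mannor. RL for latent MDPs: regret guarantees and a lower bound. \emph{NeurIPS}, 2021.
\bibitem[Liu et~al.(2022)]{liu} Q.~Liu, A.~Chung, C.~Szepesv\'ari and C.~Jin. When is partially observable reinforcement learning not scary? \emph{COLT}, 2022. arXiv:2204.08967.
\bibitem[Sharan et~al.(2017)]{sharan} V.~Sharan, S.~Kakade, P.~Liang and G.~Valiant. Learning overcomplete HMMs. \emph{NeurIPS}, 2017.
\bibitem[Spielman and Teng(2004)]{st} D.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 2004.
\bibitem[Turakainen(1969)]{tura} P.~Turakainen. Generalized automata and stochastic languages. \emph{Proceedings of the AMS}, 1969.
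\bibitem[Zhan et~al.(2023)]{zhan} W.~Zhan, M.~Uehara, W.~Sun and J.~Lee. PAC reinforcement learning for predictive state representations. \emph{ICLR}, 2023.
\end{thebibliography}

\appendix

\section{Proof for the Binary Wire}\label{app:binary}

\paragraph{Silent nodes.}
Suppose that a set of states is entered with weights $\omega$ and left with weights $\rho$. Its factor in a correlation is
\begin{itemize}
\item $\sum_x\omega_x\rho_xp_x$ at an interior step of the interval,
\item $\sum_x\omega_xp_x$ at the last step, and
\item $\sum_x\rho_xp_x$ at the first step.
\end{itemize}
Each $p_x$ sums to one, so a factor that is sum-zero at $p^0$ is sum-zero for all sensors.

A \emph{silent node for $v\in\R^O$} consists of three groups $G_1,G_2,G_3$ with
\[
\omega=\big(c^{G_1}(v),\,-c^{G_2}(v),\,0\big),\qquad
\rho=\Big(\mathbf 1,\ 0,\ -c^{G_3}\big(\textstyle\sum_{x\in G_1}p^0_x\big)\Big).
\]
It satisfies
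\begin{equation}\label{eq:silent}
\textstyle\sum_x\omega_xp^0_x=\sum_x\rho_xp^0_x=0,\qquad\sum_x\omega_x\rho_xp^0_x=v .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Let $Q$ be a silent node for $b_1$, and let $F_1,\dots,F_r,D_1,\dots,D_r$ be the remaining pairs. For a state $x$ in one of these pairs $G$, write $c_x=c^G(b_1)_x$. For $2\le t\le H-2$, set
\[
K_t(x,y)=\begin{cases}
\rho_x\omega_y & x,y\in Q,\\
-c_y & x\in Q\cup F_1\cup\dots\cup F_{l-1},\ \ y\in F_l,\\
-c_x & x\in D_l,\ \ y\in Q\cup D_1\cup\dots\cup D_{l-1}.
\end{cases}
\]
Fix $x_0\in Q$. Set $K_1(x_0,y)=\omega_y$ for $y\in Q$, and $K_{H-1}(x,y)=\rho_xc_y$ for $x\in Q$ and $y\in F_1$. All other entries are zero. The entries of $c,\omega,\rho$ are $\cO(1/\alpha)$.

Within steps $2,\dots,H-1$, a path of nonzero weight first visits some of the $D_l$ in decreasing order, then stays in $Q$, then visits some of the $F_l$ in increasing order. Some of these parts may be empty. A path on $[1,H]$ must stay in $Q$ throughout these steps. This gives (W2) with $Y=p^0_{x_0}\otimes b_1^{\otimes(H-2)}$.

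For (W3), group the paths by the sequence of sets that they visit. Each sequence contributes a product tensor. All its interior factors are sum-zero, except when a single visit to $Q$ lies between a $D_l$ and an $F_{l'}$. Counting the two ends, at most three factors are not sum-zero.

For (W1), let $\sigma=\dist(p,p^0)$. Every sum-zero vector in $\R^2$ is a multiple of $b_1$, so we can write
\[
\sum_{x\in Q}\omega_x\rho_xp_x=\lambda b_1,\qquad
\sum_{x\in Q}\omega_xp_x=\beta b_1,\qquad
\sum_{x\in F_l}c_xp_x=\lambda_lb_1,
\]
where $|\lambda-1|$ and $|\lambda_l-1|$ are $\cO(\sigma/\alpha)$.

Let $I=[i,j]$ have $j<H$ and $|I|\ge2r+2$. Every path on $I$ is in $Q$ at steps $j-r-1$ and $j-r$. Sum over the set $J$ of those pairs $F_l$ that it visits afterwards. The last $r+1$ steps then contribute the factor
\[
\sum_{J\subseteq[r]}\lambda^{r-|J|}\beta\prod_{l\in J}(-\lambda_l)\ b_1^{\otimes(r+1)}
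=\beta\prod_{l=1}^r(\lambda-\lambda_l)\ b_1^{\otimes(r+1)} .
\]
The remaining factor has norm at most $(S/\alpha)^{CH}$, which gives (W1) for this interval. If $j=H$ and $i>1$, the same computation applies to the first $r+1$ steps, with the pairs $D_l$ in place of the $F_l$.
\end{proof}

\section{Proof for General Wires}\label{app:general}

Reserve a \emph{reference group} $G_0$. Let $\Lambda$ be the linear map that sends $p^0_x$ to $p_x$ for $x\in G_0$. When $\sigma=\dist(p,p^0)$ is small, $\Lambda$ is invertible and
\[
p_x=\Lambda(p^0_x+\xi_x),\qquad \|\xi_x\|=\cO(\sigma),\qquad \xi_x=0\ \text{ for }x\in G_0 .
\]
The implied constant depends on $p^0$. We have $\Phi_I(K;p)=\Lambda^{\otimes|I|}\Phi_I(K;p^0+\xi)$.

From now on, state $x$ emits $p^0_x+\xi_x$, and the coordinates $\xi_{x,i}$ for $x\notin G_0$ are formal variables. We write $\equiv$ for equality modulo monomials of degree at least $r$. To prove (W1), it suffices to show that $\Phi_I\equiv0$. Sensors that are not close to $p^0$ are covered by enlarging $\Gamma_0$.

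\subsection{Turning an emission into a scalar}

\begin{lemma}\label{lem:read}
Let $N=O2^{O-1}$. There is $W\in(\R^O)^{\otimes N}$ with $\|W\|=1$ and the following property. For each $i\in[O]$ there are tensors $g_t,h_t$ of orders $t-1$ and $N-t$ such that
\[
\sum_{t=1}^Ng_t\otimes\eta\otimes h_t=\eta_i\,W\qquad\text{for all }\eta\in\R^O .
\]
\end{lemma}

The lemma uses only one term for each position $t$. This matters because a state can play only one role at each step.

\begin{proof}
Call a linear map \emph{simple of length $\ell$} if it has the form $F(\eta)=\sum_{t\le\ell}g_t\otimes\eta\otimes h_t$, with $\eta$ in position $t$ of $\ell$. If $F$ is simple and $y=F(e_j)\ne0$, then
\[
F'(\eta)=F(\eta)\otimes y-y\otimes F(\eta)
\]
is simple of length $2\ell$. It vanishes exactly when $F(\eta)$ is a multiple of $y$. Hence $\ker F'=\ker F+\R e_j$.

Start from the identity and apply this step for each $j\ne i$. The result is a simple map $\eta\mapsto\eta_iW_i$ of length $2^{O-1}$, with $W_i\ne0$. Tensor it on the left with $W_1\otimes\dots\otimes W_{i-1}$ and on the right with $W_{i+1}\otimes\dots\otimes W_O$. After normalization, this proves the lemma with $W$ proportional to $W_1\otimes\dots\otimes W_O$.
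\end{proof}

Reversing the order of all factors shows that the reversal of $W$ has the same property.

\subsection{Cells, banks and readers}

A \emph{cell} is a network on $N$ steps with named inputs and outputs. An input $\mu$ is a weight vector $\mathrm{in}_\mu$ on the states at the first step. An output $\nu$ is a weight vector $\mathrm{out}_\nu$ on the states at the last step. Consecutive cells are joined by the matrix $\sum_\nu\mathrm{out}_\nu(x)\,\mathrm{in}_\nu(y)$. A cell has two kinds of tensors, both polynomial in $\xi$:
\begin{itemize}
\item the \emph{stop tensor} $Z_{\mu,t}$, which is the weighted sum of the emissions of all paths from input $\mu$ to step $t$;
\item the \emph{through tensor} $U_{\mu\nu}$, which is the corresponding sum over paths from input $\mu$ to output $\nu$.
\end{itemize}

A \emph{track} for $v_1\otimes\dots\otimes v_\ell$ uses one group $G$ for $\ell$ consecutive steps. At its $s$-th step it is entered with weights $c^G(v_s)$ and left with weights $\mathbf 1$. Whether the path stops there or continues, this step contributes $v_s$ plus a linear form in the variables of $G$.

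\begin{lemma}[banks]\label{lem:bank}
On $3O^N$ groups there is a cell with one input and any number of outputs, whose stop and through tensors take any prescribed values at $\xi=0$. A through tensor prescribed to be zero vanishes identically.
\end{lemma}

\begin{proof}
Use one track for each standard basis tensor of order $N$. Connect it to each output with the corresponding coefficient of the prescribed through tensor.

Next, for $t=N,N-1,\dots,1$, add one track for each standard basis tensor of order $t$. These tracks end at step $t$ and feed no output. Choose their input weights so that the stop tensor at step $t$ has its prescribed value. They do not affect later steps.
\end{proof}

The \emph{spine} is a bank with one output whose through tensor $W(\xi)$ has $W(0)=W$.

A \emph{reader} for the variable $\xi_{x,i}$ is the following cell with one input and one output. Take $g_t,h_t$ from Lemma~\ref{lem:read}. At each step $t$ it has a \emph{probe} on the states $\{x\}\cup G_0$. The probe is entered with weights $(1,-c^{G_0}(p^0_x))$ and left with weights $\mathbf 1$, so it emits exactly $\xi_x$. Tracks for the basis expansion of $g_t$ lead from the input to this probe. Tracks for the expansion of $h_t$ lead from the probe to the output. All these tracks use distinct groups, at most $2NO^N$ in total. The through tensor of the reader is
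\begin{equation}\label{eq:reader}
\xi_{x,i}W+(\text{terms of degree at least }2).
\end{equation}

\subsection{Registers}

We define sets of states $X_d$ and sets of monomials $\cM_d$ of degree $d$. All groups come in two copies, of \emph{parity} $0$ and $1$.
\begin{itemize}
\item $\cM_0=\{1\}$. The set $X_0$ consists of groups for the spine, for one reader, and for one bank attached to the monomial $1$.
\item $\cM_{d+1}=\{\mu\,\xi_{x,i}:\ \mu\in\cM_d,\ x\in X_d,\ i\in[O]\}$. The set $X_{d+1}$ consists of $X_d$ and groups for one new bank for each monomial in $\cM_{d+1}$.
\end{itemize}
Let $\cM=\bigcup_{d<r}\cM_d$. The number of groups in $X_{r-1}$ depends only on $O$ and $r$. Since the sets $X_d$ increase,
\begin{equation}\label{eq:closed}
\mu\in\cM_d,\ \ \zeta\text{ a monomial in the variables of }X_d
\quad\Longrightarrow\quad \mu\zeta\in\cM_{d+\deg\zeta}.
\end{equation}

We call the monomials in $\cM\setminus\{1\}$ \emph{registers}. For each register $\nu$, fix a factorization $\nu=\nu'\xi_{x,i}$ as in its definition. A cell of a given parity may have one register as its \emph{target}, provided that the state $x$ in its factorization has the opposite parity.

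\begin{lemma}\label{lem:cell}
Fix a parity, and either one admissible target or none. There is a cell with inputs and outputs indexed by $\cM$, in which the spine joins input $1$ to output $1$ and nothing else feeds output $1$. It uses only states of the given parity, together with $\{x\}\cup G_0$ if there is a target. It satisfies:
\begin{itemize}
\item[(i)] $\sum_\mu\mu Z_{\mu,t}\equiv0$ for all $t\in[N]$.
\item[(ii)] $\sum_\mu\mu U_{\mu\nu}\equiv\nu W(\xi)$ for all $\nu\in\cM$.
\item[(iii)] If $\mu,\nu$ are registers and $U_{\mu\nu}(0)\ne0$, then either $\deg\mu>\deg\nu$, or $\mu=\nu$ and $\nu$ is not the target.
\end{itemize}
\end{lemma}

\begin{proof}
Begin with the spine. If $\nu=\nu'\xi_{x,i}$ is the target, add a reader for $\xi_{x,i}$ from input $\nu'$ to output $\nu$. Condition (ii) holds for output $1$.

Call the differences between the two sides of (i) and (ii) the \emph{defects}. By \eqref{eq:closed}, all their monomials of degree below $r$ belong to $\cM$.

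For $d=0,\dots,r-1$, proceed as follows. For each $\mu\in\cM_d$, attach the bank of $\mu$ to input $\mu$. Prescribe its stop and through tensors to be minus the coefficients of $\mu$ in the corresponding defects. This removes $\mu$ from all defects. The other terms introduced by the bank are $\mu$ times nonconstant monomials in the variables of $X_d$. By \eqref{eq:closed}, these belong to sets $\cM_{d'}$ with $d'>d$. After the last round, (i) and (ii) hold.

For (iii), consider the defect of output $\nu$. Initially it has no terms of degree below $\deg\nu$. By \eqref{eq:reader}, its part of degree $\deg\nu$ is zero if $\nu$ is the target, and is $-\nu W$ otherwise. Banks of lower degree are therefore prescribed a zero through tensor to $\nu$, and by Lemma~\ref{lem:bank} they leave this defect unchanged. Among the banks of degree $\deg\nu$, only the bank of $\nu$ can feed output $\nu$, and it does so only if $\nu$ is not the target. Finally, the through tensor of the reader vanishes at $\xi=0$.
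\end{proof}

Now concatenate such cells with alternating parities. Schedule the targets so that every register is a target once in every $P=4|\cM|$ consecutive cells. This can be done using only the cells whose index is $0$ or $1$ modulo $4$, since these include both parities. Put $M=r^2P$.

\begin{lemma}\label{lem:fade}
In this concatenation:
\begin{itemize}
\item[(a)] the through tensor from a register to a register across $M$ cells is $\equiv0$;
\item[(b)] the stop tensor from any input is $\equiv0$ at every step after the first $M$ cells.
\end{itemize}
\end{lemma}

\begin{proof}
A path from a register never reaches output $1$. Consider a sequence of registers along which all factors $U_{\mu\nu}$ are nonzero at $\xi=0$. By (iii), the register changes at most $r-2$ times, and it cannot stay unchanged for $P$ consecutive cells. Such a sequence therefore spans fewer than $rP$ cells. Consequently, every sequence that spans $M$ cells has at least $r$ factors without a constant term. This proves (a), and also (b) for register inputs.

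Next, feed each input $\mu\in\cM$ with the scalar weight $\mu$. By (ii), these weights reproduce themselves at the next cell, up to the common factor $W(\xi)$. By (i), all stop tensors of this combined input are then $\equiv0$. Subtracting the contributions of the registers proves (b) for input $1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

Call the banks and readers added in Lemma~\ref{lem:cell} the \emph{forward system}. The construction used only one property of the spine, namely that its through tensor at $\xi=0$ satisfies Lemma~\ref{lem:read}. We may therefore apply it to the time-reversed spine, with new groups for the reader and the banks, and reverse the result. This gives a \emph{backward system}.

Schedule the backward targets in the cells whose index is $2$ or $3$ modulo $4$. The two systems then never use the same state at the same step. The only states that they share are $G_0$ and idle spine states, which they use only in probes.

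Attach both systems to one spine on steps $2,\dots,H-1$. At a boundary between cells, a path is in a forward register, in a backward register, or at the \emph{junction}, which is the common input and output named $1$. The junction feeds the spine and the forward system. It is fed by the spine and the backward system.

At step $1$, let one state $x_0$ feed the first junction with weight one. Let the last junction feed $G_0$ at step $H$ with weights $c^{G_0}(b_1)$. A path on $[1,H]$ must follow the spine. So (W2) holds with $Y=p^0_{x_0}\otimes W\otimes\dots\otimes W$.

Let $L=(2M+2)N$, and let $I=[i,j]$ have $|I|>L$ and $j<H$. Then $I$ contains a boundary that is followed, within $I$, by $2M$ full cells and at least one more step. Split the paths according to their position at this boundary.
\begin{itemize}
\item Paths at the junction or in a forward register contribute $\equiv0$, by Lemma~\ref{lem:fade}(b).
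\item Paths that are in a backward register, and are still in one $M$ cells later, contribute $\equiv0$, by the reversal of Lemma~\ref{lem:fade}(a).
\item All other paths first reach the junction at one of the next $M$ boundaries. At least $M$ full cells remain after it, so Lemma~\ref{lem:fade}(b) applies again.
\end{itemize}
Hence $\Phi_I\equiv0$. The case $i>1$ is symmetric under time reversal. This proves (W1). \qed

\section{Proof of the Lower Bound}\label{app:lock}

We prove Proposition~\ref{prop:lock}. Put $\sigma=1/A$ and $\tau=\sqrt\sigma$. Call an interval \emph{short} if $2\le|I|\le L$, and \emph{long} if $|I|>L$. The \emph{gates} are the edges $L,2L,\dots,kL$. A short interval contains at most one of the edges $L,2L,\dots,kL,H-1$.

All networks below have entries of size $(2BSO)^{\cO(1)}$. Their correlations, and the Lipschitz constants of these in the sensor and in the entries, are therefore at most $\Gamma^C$. The same holds in the basis of words, since this change of basis costs a factor of at most $3^H$.

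\subsection{Construction}

For a short interval $I=[i,j]$ and a word $w=w_i\otimes\dots\otimes w_j\in\cW^d_{|I|}$, we define a \emph{silent track} on three groups. Its matrices are $\rho^t(\omega^{t+1})^\top$ for $i\le t<j$. At the two ends,
\[
\rho^i=(c^{G_1}(w_i),0,0),\qquad\omega^j=(c^{G_1}(w_j),0,0).
\]
At each interior step, $(\omega^t,\rho^t)$ is a silent node for $w_t$.

By \eqref{eq:silent}, its correlation at $p^0$ is $w$ on $I$, and is zero on every other interval of length at least two. At any sensor, each of its correlations has at most $d$ factors that are not sum-zero. So the track satisfies (W3), and it contributes nothing to long intervals.

For each pair $(I,w)$ we use two silent tracks on new groups.

\paragraph{Corrections.}
Scale the first track so that it cancels the coefficient of $w$ in $\Phi_I(K;p^0)$. This coefficient has size at most $(3SB)^{2(|I|-1)}$, and we spread the scaling evenly over the edges of the track. Let $K'$ be the sum of $K$ and all these corrections. Then $K'$ satisfies (W1)--(W3), and
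\begin{equation}\label{eq:zero}
\Phi_I(K';p^0)=0\qquad\text{for all }I\ne[1,H]\text{ with }|I|\ge2 .
\end{equation}

\paragraph{Masks.}
The second track is a \emph{mask}. It is used only if $I$ contains a gate.

\paragraph{Actions.}
Draw a code $a^\star\in[A]^k$ uniformly. Independently, draw each $\theta_{a,I,w}$ uniformly from $[-\tau,\tau]$. The network is the sum of $K'$ and the masks, with two modifications:
\begin{itemize}
\item At gate $l$, action $a$ multiplies the matrix of $K'$ by $\mathbf 1\{a=a^\star_l\}$, and the matrix of mask $(I,w)$ by $\theta_{a,I,w}$.
\item At edge $H-1$, action $a$ multiplies the matrix of $K'$ by $\chi(a)$, where $\chi(1)=1$ and $\chi(a)=-1$ for $a\ne1$.
\end{itemize}

\paragraph{Stochastic matrices.}
Take an unused state $\bot$, and fill in column $\bot$ of each matrix so that all rows sum to zero. The row of $\bot$ remains zero. For $|I|\ge2$, this applies the map
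\[
v\mapsto v-(\mathbf 1^\top v)\,p_\bot
\]
to the last factor of $\Phi_I$. This map has norm at most two and fixes $b_1$.

Call the resulting matrices $\bar K_{t,a}$, and set $\T_{t,a}(y\mid x)=1/S+\delta\bar K_{t,a}(x,y)$. Here $\delta=(2BSO)^{-C}$ is chosen so that $\delta|\bar K_{t,a}(x,y)|\le1/(2S)$ whenever $\|\theta\|_\infty\le1$.

These are the dynamics $\T(a^\star,\theta)$. Their distribution does not depend on $p$. We also define the \emph{null} dynamics $\T(\emptyset,\theta)$, in which every action multiplies $K'$ by zero at every gate.

Fix a sensor $p$ with $\dist(p,p^0)\le\sigma$. A policy gives the trajectory $(\mathbf o,\mathbf a)$ probability $\pi(\mathbf a\mid\mathbf o)f(\mathbf o\mid\mathbf a)$. Here $f$ is given by \eqref{eq:law}, and $\pi(\mathbf a\mid\mathbf o)$ is the product of the action probabilities, which sums to one over $\mathbf a$. So if two models satisfy $\|f(\cdot\mid\mathbf a)-f'(\cdot\mid\mathbf a)\|\le\eta$ on a set of action sequences, then their trajectory laws on that set differ by at most $O^H\eta\le\Gamma\eta$, under every policy.

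\subsection{A good policy must play the code}

Let $\bar p=\frac1S\sum_xp^0_x$ and $\gamma=\delta^{H-1}/S\ge\Gamma^{-C}$. At $p=p^0$ and $\theta=0$, equations \eqref{eq:law} and \eqref{eq:zero} give
\[
f(\cdot\mid\mathbf a)=\bar p^{\otimes H}
+\gamma\,\mathbf 1\{\mathbf a\text{ plays }a^\star\text{ at the gates}\}\,\chi(a_{H-1})\,Y\otimes b_1 .
\]
Moving to the actual $p$ and $\theta$ changes each value by at most $\Gamma^C\tau$. This is at most $\gamma/16$ when $A$ exceeds a sufficiently large power of $\Gamma$.

Consider the policy that plays the code and chooses $\chi(a_{H-1})$ to be the sign of $Y(o_1,\dots,o_{H-1})$. Since $b_1(1)=1/2$ and $\|Y\|=1$, it shows that
\[
V^\star\ge\bar p(1)+\gamma/2-\gamma/16 .
\]
Let $q(\pi,a^\star)$ be the probability that $\pi$ plays $a^\star$ when it is fed independent uniform observations. Every entry of $Y$ has size at most one, so
\[
V^\pi\le\bar p(1)+(\gamma/2)\,O^Hq(\pi,a^\star)+\gamma/16 .
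\]
Hence every $(\gamma/8)$-optimal policy satisfies
\begin{equation}\label{eq:success}
q(\pi,a^\star)\ge O^{-H}/2 .
\end{equation}
For a given $\pi$, the numbers $q(\pi,a^\star)$ sum to one over the codes. So \eqref{eq:success} holds for at most $2O^H$ codes.

\subsection{Short intervals do not reveal the code}

Fix a gate $l$. For a network, list the word coordinates of its correlations at $p$ on all short intervals that contain this gate. We do this before adding $\bot$. The list is a vector indexed by the same pairs $(I,w)$ as the masks of the gate. By (W3), it determines these correlations.

Let $u_l$ be this vector for $K'$. Let $R_l$ be the square matrix whose columns are these vectors for the unscaled masks. At $p^0$ we have $u_l=0$ and $R_l=\mathrm{Id}$. Therefore
\[
\|u_l\|\le\Gamma^C\sigma,\qquad\|R_l-\mathrm{Id}\|_{1\to1}\le\Gamma^C\sigma\le1/2,
\]
and $s_l=R_l^{-1}u_l$ satisfies $\|s_l\|\le2\Gamma^C\sigma$.

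Write $\theta_{l,a}$ for the mask parameters of gate $l$ and action $a$. Under action $a$, the vector of the whole network is
\[
\mathbf 1\{a=a^\star_l\}\,u_l+R_l\theta_{l,a}=R_l\theta'_{l,a},
\qquad\text{where }\ \theta'_{l,a}=\theta_{l,a}+\mathbf 1\{a=a^\star_l\}\,s_l .
\]
So $\T(a^\star,\theta)$ and $\T(\emptyset,\theta')$ have exactly the same correlations on all short intervals, for all action sequences. The null model is well defined because $\|\theta'\|_\infty\le1$.

For each code, $\theta'$ is a translate of a uniform point of a cube. The total variation distance between the laws of $\theta'$ and $\theta$ is thus at most
\begin{equation}\label{eq:shift}
\sum_{l=1}^k\frac{\|s_l\|}{2\tau}\le\Gamma^C\sqrt\sigma .
\end{equation}

\subsection{Long intervals do not reveal the code}

Suppose that an action sequence does not play the whole code. Then the correlation on $[1,H]$ is zero in both $\T(a^\star,\theta)$ and $\T(\emptyset,\theta')$. By (W1), their correlations on the other long intervals differ by at most $2\Gamma\sigma^{k+1}$.

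Every $\Psi_I$ in \eqref{eq:law} has norm at most one, and there are at most $2^H$ partitions. So, under any policy, the two trajectory laws differ by at most $\Gamma^C\sigma^{k+1}$ on the trajectories that do not play the code. The total variation distance for one episode is therefore at most
\[
\Gamma^C\sigma^{k+1}+\mathbb P_{\rm null}(\text{the episode plays }a^\star).
\]
Couple the two experiments episode by episode. The distance for $E$ episodes is then at most $E\,\Gamma^C\sigma^{k+1}$, plus the expected number of episodes that play $a^\star$ in the null experiment.

\subsection{Completing the proof}

For a code $a^\star$ and parameters $\theta'$, consider the experiment with dynamics $\T(\emptyset,\theta')$. Add the probability that the output satisfies \eqref{eq:success} to the expected number of episodes that play $a^\star$. Let $h(a^\star,\theta')$ be the minimum of this sum and one. We have shown that the learner outputs a $(\gamma/8)$-optimal policy on $\T(a^\star,\theta)$ with probability at most
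\[
h(a^\star,\theta')+E\,\Gamma^C\sigma^{k+1}.
\]

Average this over $a^\star$ and $\theta$. Since $0\le h\le1$, we may replace $\theta'$ by $\theta$ at the cost \eqref{eq:shift}. The null experiment is then independent of $a^\star$, so the average of $h$ is at most $(2O^H+E)/A^k$. For $E\le A^k/4$, the success probability is at most
\[
\frac14+\frac{2O^H}{A^k}+\frac{\Gamma^C}{A}+\frac{\Gamma^C}{\sqrt A}.
\]
This is at most $1/3$ once $A$ exceeds a sufficiently large absolute power of $\Gamma$. The sensor $p$ was an arbitrary point of the ball, and $\gamma/8\ge\Gamma^{-C}$. This proves Proposition~\ref{prop:lock}. \qed

\end{document}
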